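\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Geometric ergodicity of the Random Batch Method\\ up to the phase transition via anticipating coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
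\maketitle

\begin{abstract}
We determine when the Random Batch Method (RBM) for $N$ interacting particles is geometrically ergodic with a rate and an admissible step size independent of $N$. For confined systems with smooth kernels, this holds if and only if the mean-field equation has a globally attracting, linearly stable equilibrium. The interaction need not be weak, convex or a gradient, and batches of size two suffice. The full $N$-particle law then mixes in $O(\log N)$ steps, and near the loss of stability our rate is asymptotically optimal. For gradient drifts, the criterion says that the free energy has exactly one critical point and that this point is nondegenerate. The proof replaces reflection by an anticipating, divergence-free perturbation of each particle's Brownian motion.
\end{abstract}

\section{Introduction}

The Random Batch Method (RBM) of Jin, Li and Liu \cite{JLL} reduces the cost of simulating $N$ interacting particles from $O(N^2)$ to $O(N)$ per step. Like Stochastic Gradient Langevin Dynamics (SGLD), it replaces the drift by a cheap unbiased estimate. When the aim is to sample an equilibrium, the saving is real only if the step size and the convergence rate do not deteriorate as $N$ grows. In this paper we characterize the systems for which they do not.

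We begin with the algorithm. The particle system is
\begin{equation}\label{eq:ips}
dX^i=b(X^i)\,dt+\frac1{N-1}\sum_{j\ne i}K(X^i,X^j)\,dt+\sqrt{2\beta^{-1}}\,dW^i,\qquad i=1,\dots,N,
\end{equation}
with independent Brownian motions $W^i$ in $\R^d$. Rescaling time, we take $\beta=1$. At each time $T_k:=k\eta$, RBM divides the particles at random into batches of size $p\ge2$. Put $\xi_k^{ij}=1/(p-1)$ if $i\neq j$ lie in the same batch, and $\xi_k^{ij}=0$ otherwise. The iteration is
\begin{equation}\label{eq:rbm}
\bar X^i_{k+1}=\bar X^i_k+\eta\Big(b(\bar X^i_k)+\sum_j\xi^{ij}_kK(\bar X^i_k,\bar X^j_k)\Big)+\sqrt2\,(W^i_{T_{k+1}}-W^i_{T_k}).
\end{equation}
On bounded time intervals, as $N\to\infty$ and $\eta\to0$, its empirical measure follows the McKean--Vlasov equation
\begin{equation}\label{eq:mv}
\partial_tm_t=\Delta m_t-\nabla\cdot\Big(m_t\Big(b+\int K(\cdot,y)\,m_t(dy)\Big)\Big).
\end{equation}

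Jin, Li, Ye and Zhou \cite{JLYZ} proved that the time-continuous RBM contracts at a rate independent of $N$. They used the reflection coupling of \cite{Eberle} and required the interaction to be small compared with the confinement. Li, Liu and Wang \cite{LLW} showed that the random part of a drift need not be a perturbation: SGLD contracts as soon as the \emph{averaged} drift is dissipative at large distances. Their theorem applies to \eqref{eq:rbm} at any interaction strength. However, the radius of the nondissipative region is then of order $\sqrt N$, so the resulting rate and step size are exponentially small in $N$. Long-time error estimates such as \cite{YZ,HJL,SWN} contain a remainder which does not vanish with time, and so do not give ergodicity of the algorithm.

More is known for the exact system \eqref{eq:ips} with gradient drift. Log-Sobolev inequalities uniform in $N$ hold for convex potentials \cite{Malrieu}, under Dobrushin-type conditions \cite{GLWZ}, for convex energies \cite{Wang,CNZ}, and under a free energy criterion which reaches the critical temperature in Curie--Weiss models \cite{BBD}. Their relation to phase transitions is studied in \cite{DGPS}. These results use the explicit Gibbs measure, and the invariant measure of RBM has no such formula. Stability of the linearized mean-field equation was used in \cite{DT} to prove uniform-in-time weak propagation of chaos, and in \cite{Cormier} to prove local convergence for \eqref{eq:mv}. Propagation of chaos controls the empirical measure up to an error depending on $N$, but not the convergence of the $N$-particle law.

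Our main result (Theorems \ref{thm:main} and \ref{thm:converse}) is the following equivalence.
\begin{quote}
\emph{RBM with small step size is geometrically ergodic uniformly in $N$, in the sense of \eqref{eq:main}, if and only if \eqref{eq:mv} has a globally attracting, linearly stable equilibrium.}
\end{quote}
This covers smooth positive definite interactions of any strength, and a double-well Curie--Weiss model in its entire high-temperature phase. To our knowledge, the equivalence is new even for the full-batch Euler scheme, and the resulting estimate is new for the diffusion \eqref{eq:ips}.

The main difficulty is that a strong interaction is stabilized by cancellations. A displaced particle pushes all the others, which push it back, and only the \emph{signed} sum of these effects decays. A coupling estimate which adds up distances loses the signs. We therefore shift each $W^i$ infinitesimally along a divergence-free vector field on its own Wiener space. Such a shift does not change the law of the noise. To leading order it is invisible to the mean field, which continues to obey the linearized equation with its signs intact. We show that the shift can still remove all of the particle's terminal displacement, except for the part needed to change its terminal law (Lemma \ref{lmm:corr}). The shift depends on the future of the path. Anticipating shifts were used for gradient bounds by Hairer and Mattingly \cite{HM}; the point here is that their divergence is exactly zero.

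The second difficulty is that the batch error in the drift is of order one for every particle. As in \cite{LLW}, the coupled copies share their batches. Our shifts do not depend on the batches, so conditionally on the entire Brownian path the batch errors form a martingale of size $O(\sqrt\eta)$.

Section \ref{sec:main} states the assumptions and results, and Section \ref{sec:proof} proves the ergodicity theorem. Section \ref{sec:grad} treats gradient drifts. The remaining proofs are in Appendix \ref{app}.

\section{Assumptions and main results}\label{sec:main}

The norm $|\cdot|$ is Euclidean, also on $\R^{Nd}$, and $W_1,W_2$ are the corresponding Wasserstein distances. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\cC$ for the $C^1$ functions with bounded gradient. The set $\cP_2$ consists of the probability measures on $\R^d$ with $|m|_2:=(\int|y|^2dm)^{1/2}<\infty$, and $\Phi_t$ is the flow of \eqref{eq:mv} on $\cP_2$. For $x\in\R^{Nd}$, let
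\[
\mu_x:=\frac1N\sum_i\delta_{x^i},\qquad r(x):=|\mu_x|_2=|x|/\sqrt N.
\]

\subsection{Regularity and mean-field stability assumptions}

\begin{assumption}\label{ass:reg}
The functions $b$ and $K(x,y)=Ay+K_0(x,y)$ are $C^1$, where $A$ is a constant matrix, and there are $\kappa,L>0$ such that:
\begin{itemize}
\item[(a)] (confinement) $v\cdot\nabla b(x)v\le-(\kappa+|A|)|v|^2$ for all $x,v\in\R^d$.
\item[(b)] (regularity) $|K_0|\le L$, and $\nabla b,\nabla_1K,\nabla_2K$ are bounded by $L$ and $L$-Lipschitz in each variable.
\item[(c)] (batches) The $\xi_k$ are i.i.d.\ doubly stochastic matrices with zero diagonal, independent of the Brownian motions, and $\E\xi_k^{ij}=1/(N-1)$ for $i\ne j$.
\end{itemize}
\end{assumption}

\begin{remark}
There is no smallness condition on $L$, so nonconvex confinement is included. Indeed, suppose that (a) holds only outside a ball. Subtract from $b$ a large multiple of $x/\sqrt{1+|x|^2}$ and add it to $K_0$. This restores (a) and does not change \eqref{eq:rbm}. An attraction $J(y-x)$ of any strength $J>0$ is included by moving $-Jx$ into $b$. Condition (c) allows every batch size, including the full batch.
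\end{remark}

No constant below depends on $N$, $\eta$ or the law of $\xi_k$. Let $F_\xi:\R^{Nd}\to\R^{Nd}$ be the drift in \eqref{eq:rbm}, so that $F:=\E F_\xi$ is the drift in \eqref{eq:ips}. Schur's test and Jensen's inequality give
\begin{equation}\label{eq:F}
|\nabla F_\xi|\le3L,\qquad \E|F^i_\xi(x)-F^i(x)|^2\le4L^2(1+r(x)^2).
\end{equation}
We always assume $\eta\le\min(1/2,\kappa/(4L^2))$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}[Moments and finite-time limit]\label{lmm:mom}
Let Assumption \ref{ass:reg} hold and $\bar X_0=x$.
\begin{itemize}
\item[(a)] For $q\ge2$, we have $\|r(\bar X_k)\|_q\le e^{-\kappa T_k/2}r(x)+C_q$. Also, $|\Phi_tm|_2\le e^{-\kappa t}|m|_2+C$.
\item[(b)] For fixed $T$ and $\varrho$, we have $\E W_1(\mu_{\bar X_k},\Phi_{T_k}\mu_x)\to0$ as $N\to\infty$ and $\eta\to0$, uniformly over $T_k\le T$, $r(x)\le\varrho$ and the batch law.
\end{itemize}
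\end{lemma}

Call a drift $\alpha=\alpha^0+\alpha^1$ on $\R^d$ \emph{admissible} if both parts are measurable in $t$ and $C^1$ in $y$, and
\[
\sup_t|\alpha^0_t(0)|<\infty,\qquad v\cdot\nabla\alpha^0_tv\le-\kappa|v|^2,\qquad|\nabla\alpha_t^0|,\ |\alpha_t^1|,\ |\nabla\alpha_t^1|\le L.
\]
Let $P_{s,t}$ be the transition operators of $dY=\alpha_t(Y)dt+\sqrt2\,dW$.

\begin{lemma}[One-particle gradient estimate]\label{lmm:one}
There are $C_0,\lambda_0>0$, depending only on $\kappa,L,d$, such that for every admissible drift and $g\in\cC$,
\begin{equation}\label{eq:one}
|\nabla P_{s,t}g|\le C_0e^{-\lambda_0(t-s)}\big(P_{s,t}|\nabla g|^2\big)^{1/2}.
\end{equation}
Moreover, $\Lip(P_{s,t}g)\le C_0\min(1,t-s)^{-1/2}\|g\|_\infty$ for bounded continuous $g$.
\end{lemma}

For time-homogeneous gradient drifts, \eqref{eq:one} is due to Lu \cite{Lu}, with dimension-free constants. We need a time-dependent version. Our proof starts, as his does, from the mixture decomposition of \cite{CCN}.

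Given an equilibrium $m_*\in\cP_2$ of \eqref{eq:mv}, set
\[
a:=b+\int K(\cdot,z)\,m_*(dz),\qquad\cL:=\Delta+a\cdot\nabla,\qquad Bg(y):=\int\nabla g(z)\cdot K(z,y)\,m_*(dz).
\]
The drift $a$ is admissible, and $P_t:=e^{t\cL}$ leaves $m_*$ invariant. The operator $\cL+B$ is the adjoint of the linearization of \eqref{eq:mv} at $m_*$. Since $\|\nabla Bg\|_\infty\le L\int|\nabla g|\,dm_*$, the Dyson series defines $S_t=e^{t(\cL+B)}$ on $\cC$, and
\begin{equation}\label{eq:duh}
S_t=P_t+\int_0^tP_{t-s}BS_s\,ds=P_t+\int_0^tS_sBP_{t-s}\,ds.
\end{equation}

\begin{assumption}\label{ass:mf}
Equation \eqref{eq:mv} has an equilibrium $m_*\in\cP_2$ with the following properties.
\begin{itemize}
\item[(a)] (global attraction) For every $\varrho$, $\sup_{|m|_2\le\varrho}W_1(\Phi_tm,m_*)\to0$ as $t\to\infty$.
\item[(b)] (linear stability) For some $C,\lambda>0$ and all $g\in\cC$, $t\ge0$,
\[
\int|\nabla S_tg|\,dm_*\le Ce^{-\lambda t}\|\nabla g\|_\infty .
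\]
\end{itemize}
\end{assumption}

Let $\lambda_1$ be the supremum of the rates in (b), and let $\lambda_*:=\min(\lambda_0,\lambda_1)$. The first identity in \eqref{eq:duh} and \eqref{eq:one} give, for every $\lambda<\lambda_*$,
\begin{equation}\label{eq:S}
\|\nabla S_tg\|_\infty\le C_\lambda e^{-\lambda t}\|\nabla g\|_\infty .
\end{equation}

\subsection{Geometric ergodicity of RBM}

Let $Q$ be the transition kernel of \eqref{eq:rbm}.

\begin{theorem}[Wasserstein contraction, uniformly in $N$]\label{thm:main}
Let Assumptions \ref{ass:reg} and \ref{ass:mf} hold. For every $\lambda\in(0,\lambda_*)$ there are $C,q,\eta_0,N_0>0$ such that, for all $N\ge N_0$, $\eta\le\eta_0$, $x,y\in\R^{Nd}$ and $k\ge0$,
\begin{equation}\label{eq:main}
W_1(\delta_xQ^k,\delta_yQ^k)\le C\big(1+r(x)+r(y)\big)^qe^{-\lambda T_k}|x-y|.
\end{equation}
For some choice of $\lambda,C,q,\eta_0>0$, the estimate holds for all $N\ge2$.
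\end{theorem}

\begin{theorem}[Necessity]\label{thm:converse}
Let Assumption \ref{ass:reg} hold. Suppose that \eqref{eq:main} holds with fixed $C,q,\lambda>0$ along some sequence of schemes with $N\to\infty$ and $\eta\to0$. Then Assumption \ref{ass:mf} holds, and $\lambda\le\lambda_1$.
\end{theorem}

The weight in \eqref{eq:main} involves only the second moment per particle. No relation between $\eta$ and $N$ is imposed. The range of rates is optimal whenever $\lambda_1\le\lambda_0$, and this is the case near a loss of linear stability, since $\lambda_0$ depends only on $\kappa,L,d$.

\begin{corollary}[Ergodicity and mixing time]\label{cor:erg}
In the setting of Theorem \ref{thm:main}, RBM has a unique invariant law $\tilde\pi^N$, and
\[
W_1(\delta_xQ^k,\tilde\pi^N)+\|\delta_xQ^k-\tilde\pi^N\|_{TV}\le C\sqrt N(1+r(x))^{q+1}e^{-\lambda T_k}.
\]
\end{corollary}

Thus, for fixed $\eta$, fixed batch size and bounded $r(x)$, the joint law of all particles mixes after $O(\log N)$ steps. This takes $O(N\log N)$ evaluations of $K$.

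\begin{proof}
By Lemma \ref{lmm:mom}(a), the Krylov--Bogoliubov construction gives an invariant law $\tilde\pi^N$ under which every moment of $r$ is bounded uniformly in $N$ and $\eta$. Integrating \eqref{eq:main} in $y$ gives the $W_1$ bound.

Let $n=\lceil1/\eta\rceil$. To first order, an initial displacement $v$ is cancelled at step $n$ by shifting the noise with the adapted velocity
\[
u_t=-2^{-1/2}\big(v/T_n+(1-k/n)\nabla F_{\xi_k}(\bar X_k)v\big),\qquad t\in[T_k,T_{k+1}).
\]
Here $|u_t|\le(1+3L)|v|$. Gaussian integration by parts therefore gives $\Lip(Q^nf)\le C\|f\|_\infty$. The total variation bound follows, and it implies uniqueness.
\end{proof}

\begin{corollary}[The exact particle system]\label{cor:ips}
Under Assumptions \ref{ass:reg} and \ref{ass:mf}, the estimates of Theorem \ref{thm:main} and Corollary \ref{cor:erg} hold for the semigroup $P^N_t$ of \eqref{eq:ips} and its invariant law $\pi^N$. If \eqref{eq:ips} is reversible, its spectral gap is bounded below uniformly in $N$, and its lower limit as $N\to\infty$ is at least $\lambda_*$.
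\end{corollary}

\begin{proof}
Take the full batch and let $\eta\to0$ in \eqref{eq:main}, in the moment bound and in the smoothing bound. Then repeat the previous proof. For $f\in\cC$, the limit of \eqref{eq:main} gives $\Var_{\pi^N}(P^N_tf)\le C_{f,N}e^{-2\lambda t}$. Since $\cC$ is dense in $L^2(\pi^N)$, the spectral theorem shows that the gap is at least $\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first construct the coupling and state the contraction which it gives near $m_*$. We then deduce the theorem. The auxiliary results are proved in Section \ref{sec:aux}.

\subsection{Anticipating coupling for RBM}

Fix $T>0$ and a Brownian motion $W$ in $\R^d$. Let $H=L^2([0,T];\R^d)$, and let $D$ be the Malliavin derivative with domain $\mathbb D^{1,2}$ \cite{Nualart}. Thus $D_uG:=\langle DG,u\rangle_H$ is the derivative of $G$ when $W$ is shifted by $\int_0^\cdot u_t\,dt$. Choose an orthonormal basis $(e_i)$ of $H$ consisting of bounded functions. Put $\chi_i=\int_0^Te_i\cdot dW$ and $\partial_i^*=\chi_i-\partial/\partial\chi_i$. Let $\cU$ be the linear span of the fields
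\begin{equation}\label{eq:U}
u=(\partial_i^*\varphi)\,e_j-(\partial_j^*\varphi)\,e_i,\qquad\varphi=\varphi(\chi_1,\dots,\chi_n)\in C_c^\infty(\R^n),\quad i,j\le n.
\end{equation}
These fields are bounded but not adapted. They are divergence-free, because $\partial^*_i$ and $\partial_j^*$ commute:
\begin{equation}\label{eq:div}
\E D_uG=0\qquad\text{for } u\in\cU,\ G\in\mathbb D^{1,2}.
\end{equation}

Take $u^1,\dots,u^N\in\cU$, and evaluate $u^j$ on the path $W^j$. If we displace $\bar X_0=x$ by $v$, shift the noise by $u=(u^j)$ and keep the batches, then the first variation of RBM is
\begin{equation}\label{eq:Vbar}
\bar V_{k+1}=\bar V_k+\eta\nabla F_{\xi_k}(\bar X_k)\bar V_k+\sqrt2\int_{T_k}^{T_{k+1}}u_t\,dt,\qquad\bar V_0=v.
\end{equation}
Apply \eqref{eq:div} to each $W^j$, conditionally on all the other randomness. For $T_n\le T$ and $f\in\cC$ this gives
\begin{equation}\label{eq:rep}
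v\cdot\nabla Q^nf(x)=\E\big[\nabla f(\bar X_n)\cdot\bar V_n\big].
\end{equation}
The left side does not depend on $u$, so we may choose $u$ to make $\bar V_n$ small.

We make this choice one particle at a time. For a drift $\alpha$, a forcing $h$ and $u\in\cU$, consider in $\R^d$
\begin{equation}\label{eq:YV}
dY=\alpha_t(Y)dt+\sqrt2\,dW,\qquad\dot V^u=\nabla\alpha_t(Y)V^u+h_t(Y)+\sqrt2\,u_t,\quad V^u_0=v,
\end{equation}
with $Y_0$ deterministic. Then $V^u=V^0+D_uY$. By \eqref{eq:div}, variation of constants and the Markov property, for $t\le T$ and $g\in\cC$,
\begin{equation}\label{eq:resp}
\E[\nabla g(Y_t)\cdot V^u_t]=v\cdot\nabla P_{0,t}g(Y_0)+\int_0^tP_{0,s}(h_s\cdot\nabla P_{s,t}g)(Y_0)\,ds.
\end{equation}
The next lemma turns a bound on this signed expectation into a bound on the displacement itself.

\begin{lemma}[Divergence-free correction]\label{lmm:corr}
For all $T,M,\epsilon>0$ there is $M'=M'(T,M,\epsilon,d)$ with the following property. In \eqref{eq:YV}, let $Y_0=0$, let $\alpha,h$ be measurable in $t$, and suppose that
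\[
|\alpha_t(0)|,\ |\nabla\alpha_t|,\ \Lip(\nabla\alpha_t),\ |h_t|,\ \Lip(h_t),\ |v|\ \le M.
\]
If, for some $\gamma\ge0$,
\begin{equation}\label{eq:dual}
|\E[\nabla g(Y_T)\cdot V^0_T]|\le\gamma\|\nabla g(Y_T)\|_2\qquad\text{for all }g\in C_c^\infty(\R^d),
\end{equation}
then there is $u\in\cU$ with $\sup|u|\le M'$ and $\|V_T^u\|_2\le\gamma+\epsilon$.
\end{lemma}

We measure how far a configuration is from the mean-field equilibrium by
\[
\eps(x):=W_1(\mu_x,m_*)+(1+r(x))\big(\eta^{1/4}+N^{-1/2}\big).
\]

\begin{proposition}[Contraction near $m_*$]\label{pro:loc}
Let Assumptions \ref{ass:reg} and \ref{ass:mf}(b) hold, and let $\lambda\in(0,\lambda_*)$. There are $T\ge1$ and $\delta>0$ such that, with $n=\lfloor T/\eta\rfloor$,
\[
|\nabla Q^nf(x)|^2\le e^{-2\lambda T}\,Q^n|\nabla f|^2(x)\qquad\text{whenever }\eps(x)\le\delta\text{ and }f\in\cC.
\]
\end{proposition}

\subsection{Geometric ergodicity and uniform estimate for RBM}

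\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\lambda'\in(\lambda,\lambda_*)$, and take $T,\delta,n$ from Proposition \ref{pro:loc} for the rate $\lambda'$. Note that $T/2\le T_n\le T$. At every point, \eqref{eq:F} gives
\begin{equation}\label{eq:crude}
|\nabla Q^kf|^2\le e^{6LT_k}Q^k|\nabla f|^2.
\end{equation}
Let $\theta(x)=e^{-2\lambda'T}$ if $\eps(x)\le\delta$, and $\theta(x)=e^{6LT}$ otherwise. For an integer $\ell$ to be chosen, put $\bar T=\ell T$ and
\[
Rg(x):=\E_x\Big[g(\bar X_{\ell n})\prod_{l=0}^{\ell-1}\theta(\bar X_{ln})\Big].
\]
Iterating the two gradient bounds gives $|\nabla Q^{j\ell n}f|^2\le R^j|\nabla f|^2$ for all $j$.

Set $L'=6L+2\lambda'$. Choose $\sigma\in(0,1/4]$ with $\sigma L'<\lambda'-\lambda$, and then $q\ge2$ with $q\sigma\kappa\ge L'$. Let $w=(1+r)^q$. We claim that, for suitable $\ell$, large $N$ and small $\eta$,
\begin{equation}\label{eq:lyap}
Rw\le e^{-2\lambda\bar T}w.
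\end{equation}

Suppose first that $r(x)\ge e^{\sigma\kappa\bar T}$. By Lemma \ref{lmm:mom}(a),
\[
Rw(x)\le e^{6L\bar T}\big(1+C_q+e^{-\kappa\bar T/4}r(x)\big)^q\le(2+C_q)^qe^{-2\lambda'\bar T}w(x).
\]
This gives \eqref{eq:lyap} for large $\ell$.

Suppose next that $r(x)<e^{\sigma\kappa\bar T}$. Then $|\Phi_{\sigma\bar T}\mu_x|_2\le1+C$. By Assumption \ref{ass:mf}(a), there is $t_0$, independent of $\ell$ and $x$, such that $W_1(\Phi_t\mu_x,m_*)\le\delta/2$ for $t\ge\sigma\bar T+t_0$. Let $E$ be the event that $\eps(\bar X_{ln})\le\delta$ for all $l<\ell$ with $T_{ln}\ge\sigma\bar T+t_0$. At most $1+2(\sigma\bar T+t_0)/T$ indices have $T_{ln}<\sigma\bar T+t_0$. Also $\|w(\bar X_{\ell n})\|_2\le Cw(x)$, with $C$ independent of $\ell$. Hence
\[
Rw(x)\le C\Big(e^{-2\lambda'\bar T+L'(2\sigma\bar T+2t_0+T)}+e^{6L\bar T}\,\mathbb P_x(E^c)^{1/2}\Big)w(x).
\]
Fix $\ell$ so large that the first term contributes at most $\frac12e^{-2\lambda\bar T}w(x)$. For this $\ell$, Lemma \ref{lmm:mom} shows that $\mathbb P_x(E^c)\to0$ as $N\to\infty$ and $\eta\to0$, uniformly in $x$. This determines $N_0,\eta_0$ and proves \eqref{eq:lyap}.

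Since $w\ge1$, combining \eqref{eq:lyap} with \eqref{eq:crude} for the remaining steps gives
\[
|\nabla Q^kf(x)|\le Cw(x)^{1/2}e^{-\lambda T_k}\|\nabla f\|_\infty .
\]
Integrate along the segment from $x$ to $y$ and use Kantorovich duality. This proves \eqref{eq:main} for $N\ge N_0$.

For the finitely many $N<N_0$ we use \cite[Theorem 4.1]{LLW}. It concerns Euler schemes with i.i.d.\ random drifts which are uniformly Lipschitz and whose mean is strictly dissipative at large distances. For small step size it gives $W_1(\mu Q^k,\nu Q^k)\le c_0e^{-cT_k}W_1(\mu,\nu)$, where the constants and the step size bound depend only on the Lipschitz and dissipativity parameters and the dimension. Its hypotheses follow from \eqref{eq:F} and
\[
(x-y)\cdot(F(x)-F(y))\le-\kappa|x-y|^2+2L\sqrt N|x-y|.
\]
Decreasing $\lambda,\eta_0$ and increasing $C$ proves the last assertion.
\end{proof}

\subsection{Proposition and lemma used in the proof of Theorem \ref{thm:main}}\label{sec:aux}

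\begin{proof}[Proof of Proposition \ref{pro:loc}]
Fix $\lambda'\in(\lambda,\lambda_*)$, a point $x$ with $\eps:=\eps(x)\le1$, and a unit vector $v\in\R^{Nd}$. Put
\[
\omega_j:=|v^j|+N^{-1/2},\qquad\text{so that}\qquad\sum_j\omega_j^2\le4,\qquad\frac1N\sum_j\omega_j\le\frac2{\sqrt N}\le2\omega_i\ \text{ for all }i.
\]
By \eqref{eq:rep}, it suffices to find $u$ with $\|\bar V_n\|_2\le e^{-\lambda T}$.

\medskip\noindent\emph{Step 1: the response of the mean field.} Define the deterministic field
\[
h_t(y):=\frac1N\sum_jv^j\cdot\nabla S_t[K(y,\cdot)](x^j),
\]
where the operators act on each component of $K$. By \eqref{eq:S},
\begin{equation}\label{eq:h}
\|h_t\|_\infty+\Lip(h_t)\le Ce^{-\lambda't}N^{-1/2}.
\end{equation}
The second identity in \eqref{eq:duh} gives, for $g=K(y,\cdot)$,
\begin{equation}\label{eq:volt}
h_t(y)=\frac1N\sum_jv^j\cdot\nabla P_tg(x^j)+\int_0^tm_*(h_s\cdot\nabla P_{t-s}g)\,ds.
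\end{equation}

\noindent\emph{Step 2: independent reference particles.} Call $j$ \emph{near} if $|x^j|\le\eta^{-1/2}$, and \emph{far} otherwise. By Markov's inequality,
\begin{equation}\label{eq:far}
\frac1N\sum_{j\text{ far}}(1+|x^j|)\le2\eta^{1/2}r(x)^2\le2\eps^2.
\end{equation}
The Euler scheme is inaccurate for far particles, so we treat them in a different frame. For near $j$, let $\dot z^j=b(z^j)$ with $z^j_0=x^j$. For far $j$, let $z^j_t$ be constant on each $[T_k,T_{k+1})$, with $z^j_0=x^j$ and $z^j_{T_{k+1}}=z^j_{T_k}+\eta b(z^j_{T_k})$. The drift
\[
\alpha^j_t(y):=a(z^j_t+y)-b(z^j_t)
\]
is admissible. Let $\hat Y^j$ be the diffusion with this drift and noise $W^j$, started at $0$, and put $Y^j=z^j+\hat Y^j$. For near $j$, the process $Y^j$ is the diffusion with semigroup $P_t$ started at $x^j$. For every $j$,
\begin{equation}\label{eq:Yinc}
Y^j_{T_{k+1}}-Y^j_{T_k}=\int_{T_k}^{T_{k+1}}a(Y^j_t)\,dt+\sqrt2\,(W^j_{T_{k+1}}-W^j_{T_k}).
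\end{equation}
Let $V^j$ solve
\begin{equation}\label{eq:Vj}
\dot V^j=\nabla a(Y^j_t)V^j+h_t(Y^j_t)+\sqrt2\,u^j_t,\qquad V^j_0=v^j.
\end{equation}
By \eqref{eq:resp}, \eqref{eq:one} and \eqref{eq:h}, the pair $(\hat Y^j,V^j)$ satisfies \eqref{eq:dual} with constant
\[
C_0\Big(e^{-\lambda_0T}|v^j|+\int_0^Te^{-\lambda_0(T-s)}\|h_s\|_\infty ds\Big)\le C'e^{-\lambda'T}\omega_j,
\]
where $C'$ does not depend on $T$. Fix $T\ge1$ such that $2(C'+1)e^{-\lambda'T}\le\frac12e^{-\lambda T}$. From now on, constants may depend on $T$, but not on $x,v,N,\eta$.

Apply Lemma \ref{lmm:corr} to $V^j/\omega_j$, with $\epsilon=e^{-\lambda'T}$. We obtain $u^j\in\cU$ such that
\begin{equation}\label{eq:Vsmall}
\|V_T\|_2\le\tfrac12e^{-\lambda T},\qquad|V^j_t|+|\dot V^j_t|\le C\omega_j\quad\text{on }[0,T].
\end{equation}
The pair $(Y^j,V^j)$ is a function of $W^j$ alone. These pairs are therefore independent of each other and of the batches. We also have
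\begin{equation}\label{eq:Yreg}
\|\hat Y^j_t\|_2\le C,\qquad\|Y^j_t-Y^j_{T_k}\|_2\le C\sqrt\eta\quad\text{for }t\in[T_k,T_{k+1}),\ t\le T.
\end{equation}

\noindent\emph{Step 3: two laws of large numbers.} Let $\phi$ be $K$ or $\nabla_1K$. We claim that, for all $i$ and $t\le T$,
\begin{align}
\Big\|\frac1{N-1}\sum_{j\ne i}\phi(Y^i_t,Y^j_t)-\int\phi(Y^i_t,z)\,m_*(dz)\Big\|_2&\le C\eps,\label{eq:lln1}\\
\Big\|\frac1{N-1}\sum_{j\ne i}\nabla_2K(Y^i_t,Y^j_t)V^j_t-h_t(Y^i_t)\Big\|_2&\le C\eps N^{-1/2}.\label{eq:lln2}
\end{align}
In both cases we condition on $Y^i_t=y$, and the bounds will be uniform in $y$.

For \eqref{eq:lln1}, let $g=\phi(y,\cdot)-\phi(y,0)$, which is $L$-Lipschitz. The variables $g(Y^j_t)$ are independent with bounded variances, so their average has standard deviation at most $CN^{-1/2}$. The quantities $\E g(Y^j_t)$ and $P_tg(x^j)$ are bounded by $C(1+|x^j|)$, and they agree for near $j$. By \eqref{eq:far} and $|x^i|\le\sqrt N\,r(x)$, the mean of the average is within $C\eps$ of $\mu_x(P_tg)$. Finally,
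\[
|\mu_x(P_tg)-m_*(g)|=|(\mu_x-m_*)(P_tg)|\le C\eps.
\]

For \eqref{eq:lln2}, let $g=K(y,\cdot)$. The summands are independent and bounded by $C\omega_j$, so the average has standard deviation at most $C/N$. For near $j$, formula \eqref{eq:resp} shows that the mean of the $j$th summand is
\[
q_j:=v^j\cdot\nabla P_tg(x^j)+\int_0^tP_s(h_s\cdot\nabla P_{t-s}g)(x^j)\,ds.
\]
The correction $u^j$ does not appear here. For every $j$ we have $|q_j|\le C\omega_j$. By \eqref{eq:far} and the Cauchy--Schwarz inequality, $N^{-1}\sum_{j\text{ far}}\omega_j\le C\eps N^{-1/2}$. Restoring the index $i$ and replacing $N-1$ by $N$ costs $C/N$. Hence the mean of the average is within $C\eps N^{-1/2}$ of $N^{-1}\sum_jq_j$. By \eqref{eq:volt} and the smoothing bound in Lemma \ref{lmm:one},
\[
\Big|\frac1N\sum_jq_j-h_t(y)\Big|=\Big|\int_0^t(\mu_x-m_*)\big(P_s(h_s\cdot\nabla P_{t-s}g)\big)ds\Big|\le\frac{C\eps}{\sqrt N}\int_0^t\frac{ds}{\sqrt s}.
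\]
This proves \eqref{eq:lln2}.

\medskip\noindent\emph{Step 4: comparison of positions.} Write $a(Y_t)$ for $(a(Y^i_t))_i$, and similarly for $\nabla a$ and $h$. By \eqref{eq:Yinc},
\begin{equation}\label{eq:split}
\begin{split}
\bar X_k-Y_{T_k}={}&\eta\sum_{l<k}(F_{\xi_l}-F)(\bar X_l)+\sum_{l<k}\int_{T_l}^{T_{l+1}}\big(F(\bar X_l)-F(Y_t)\big)dt\\
&+\int_0^{T_k}\big(F(Y_t)-a(Y_t)\big)dt.
\end{split}
\end{equation}
Let $d_k=\max_i\|\bar X^i_k-Y^i_{T_k}\|_2$, and take the $L^2$ norm of the $i$th component. The first term is a martingale, of norm at most $C\sqrt\eta(1+r(x))$ by \eqref{eq:F} and Lemma \ref{lmm:mom}(a). The second is bounded by $3L\eta\sum_{l<k}d_l+C\sqrt\eta$, by \eqref{eq:Yreg}. The third is bounded by $C\eps$, by \eqref{eq:lln1}. Gr\"onwall's inequality and \eqref{eq:Yreg} give
\begin{equation}\label{eq:pos}
\max_i\|\bar X^i_k-Y^i_t\|_2\le C\eps\qquad\text{for }t\in[T_k,T_{k+1}),\ k<n.
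\end{equation}

\noindent\emph{Step 5: comparison of variations.} Use the same $u$ in \eqref{eq:Vbar}. It cancels when we subtract \eqref{eq:Vj}, leaving
\[
\bar V_k-V_{T_k}=\eta\sum_{l<k}\nabla F_{\xi_l}(\bar X_l)(\bar V_l-V_{T_l})+I_1+I_2+I_3,
\]
where
\begin{align*}
I_1&=\eta\sum_{l<k}(\nabla F_{\xi_l}-\nabla F)(\bar X_l)V_{T_l},\\
I_2&=\sum_{l<k}\int_{T_l}^{T_{l+1}}\big(\nabla F(\bar X_l)V_{T_l}-\nabla F(Y_t)V_t\big)dt,\\
I_3&=\int_0^{T_k}\big(\nabla F(Y_t)V_t-\nabla a(Y_t)V_t-h_t(Y_t)\big)dt.
\end{align*}
Conditionally on all the Brownian paths, $V$ is deterministic and $\bar X_l$ depends only on $\xi_0,\dots,\xi_{l-1}$. So $I_1$ is a sum of martingale differences of size $C\eta$, and $\|I_1\|_2\le C\sqrt\eta$. For the other terms, note that
\[
(\nabla F(Y)V)^i=\nabla b(Y^i)V^i+\frac1{N-1}\sum_{j\ne i}\big(\nabla_1K(Y^i,Y^j)V^i+\nabla_2K(Y^i,Y^j)V^j\big).
\]
The Lipschitz bounds in Assumption \ref{ass:reg}(b), with \eqref{eq:pos} and the deterministic bounds in \eqref{eq:Vsmall}, give
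\[
\|I_2^i\|_2\le C\eps\Big(\omega_i+\frac1N\sum_j\omega_j\Big)\le C\eps\omega_i.
\]
Estimates \eqref{eq:lln1} and \eqref{eq:lln2} give $\|I_3^i\|_2\le C\eps\omega_i$. Summing squares over $i$, we obtain $\|I_2\|_2+\|I_3\|_2\le C\eps$. By \eqref{eq:F} and Gr\"onwall's inequality, $\|\bar V_n-V_{T_n}\|_2\le C\eps$. Since $|V_T-V_{T_n}|\le C\eta$,
\[
\|\bar V_n\|_2\le\tfrac12e^{-\lambda T}+C\eps.
\]
It remains to choose $\delta\le1$ with $C\delta\le\frac12e^{-\lambda T}$.
\end{proof}

It remains to construct the correction. The idea is that a vector orthogonal to all divergence-free variations of $Y_T$ must be the gradient of a function of $Y_T$.

\begin{proof}[Proof of Lemma \ref{lmm:corr}]
Fix $\alpha,h,v$. In $L^2(\Omega;\R^d)$, let
\[
\mathcal D=\{D_uY_T:u\in\cU\},\qquad\mathcal G=\{\nabla g(Y_T):g\in C_c^\infty(\R^d)\}.
\]
Let $Z\in\mathcal D^\perp$. Steps 1--4 show that $Z\in\overline{\mathcal G}$.

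\medskip\noindent\emph{Step 1: a potential on Wiener space.} This step is the Helmholtz decomposition; compare \cite{Shigekawa}. Since $DY_T$ is bounded, $\Xi:=Z\cdot DY_T$ belongs to $L^2(\Omega;H)$, and it is orthogonal to $\cU$. For $i\le n$, let
\[
\Xi^n_i=\E[\langle\Xi,e_i\rangle_H\mid\chi_1,\dots,\chi_n].
\]
Orthogonality to \eqref{eq:U} says that $\partial_i\Xi^n_j=\partial_j\Xi^n_i$ in distributions on $\R^n$. Thus $\Xi^n=\nabla G_n$ for some $G_n\in H^1_{loc}(\R^n)$. By the Gaussian Poincar\'e inequality, $G_n\in\mathbb D^{1,2}$, and we normalize $\E G_n=0$. Martingale convergence gives $DG_n\to\Xi$ in $L^2(\Omega;H)$. By the same inequality, $G_n$ converges to some $G\in\mathbb D^{1,2}$, and $DG=Z\cdot DY_T$.

\medskip\noindent\emph{Step 2: $G$ depends only on $Y_T$.} For $\psi\in C^1([0,T];\R^d)$ with $\psi_0=0$, define
\[
(\mathcal T_\psi W)_t=W_t+\frac1{\sqrt2}\Big(\psi_t-\int_0^t\big(\alpha_s(Y_s+\psi_s)-\alpha_s(Y_s)\big)ds\Big).
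\]
This is the noise which produces the path $Y+\psi$. It differs from $W$ by a bounded adapted drift. Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gir}
\E|G'\circ\mathcal T_{s\psi}|\le C_\psi\|G'\|_2\qquad\text{for }G'\in L^2(\Omega),\ s\in[0,1].
\end{equation}
The bounded adapted field $\zeta^\psi=(\dot\psi-\nabla\alpha(Y)\psi)/\sqrt2$ satisfies $D_{\zeta^\psi}Y=\psi$, so $D_{\zeta^\psi}G=Z\cdot\psi_T$. Moreover,
\[
G\circ\mathcal T_\psi-G=\int_0^1(D_{\zeta^\psi}G)\circ\mathcal T_{s\psi}\,ds\quad\text{a.s.}
\]
Indeed, this is the chain rule for smooth cylindrical functionals, and it extends to $\mathbb D^{1,2}$ by \eqref{eq:gir}. Write $G=\tilde G(Y)$, which is possible because $Y$ determines $W$. We have shown that $\tilde G(Y+\psi)=\tilde G(Y)$ a.s.\ whenever $\psi_T=0$.

The law of $Y$ is equivalent to that of $\sqrt2W$. Under the latter law, a path is determined by its endpoint and the sine coefficients of its bridge, and these are independent Gaussians. Take the conditional expectation of $\arctan\tilde G$ given the endpoint and the first $n$ coefficients. It is invariant under translations of these coefficients, so it depends only on the endpoint. Letting $n\to\infty$, we conclude that $G=g(Y_T)$ for a measurable function $g$.

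\medskip\noindent\emph{Step 3: the density $\rho$ of $Y_T$.} Let $\zeta^i=\zeta^\psi$, where $\psi_t$ is $t/T$ times the $i$th coordinate vector. The variable $M_i=\int_0^T\zeta^i\cdot dW$ has all moments, and integration by parts gives
\[
\E\,\partial_i\varphi(Y_T)=\E[\varphi(Y_T)M_i]\qquad\text{for }\varphi\in C_c^\infty(\R^d).
\]
Thus $\partial_i\rho=-\rho\,\E[M_i\mid Y_T=\cdot\,]$, and so $\rho^{1/q}\in W^{1,q}(\R^d)$ for every $q\ge1$. Fix $q>2d$. By Morrey's inequality, $\rho^{1/q}$ is H\"older continuous with exponent $1-d/q$.

If $\rho(y_0)=0$, then $\mathbb P(|Y_T-y_0|\le s)\le Cs^q$. For any $y_1$, inequality \eqref{eq:gir} with $\psi_T=y_0-y_1$ then gives $\mathbb P(|Y_T-y_1|\le s)\le Cs^{q/2}=o(s^d)$. This would force $\rho\equiv0$. Hence $\rho$ is continuous and strictly positive, and $\rho,\rho^{-1}\in W^{1,q}_{loc}$.

\medskip\noindent\emph{Step 4: identification of $Z$.} Let $z(Y_T)=\E[Z\mid Y_T]$. Integration by parts for $G\varphi(Y_T)$ along $\zeta^i$ gives
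\[
\int z_i\varphi\rho\,dy=-\int g\,\partial_i(\rho\varphi)\,dy.
\]
Since $g,z\in L^2_{loc}$, this extends to compactly supported $\varphi\in W^{1,q}$. We may therefore take $\rho\varphi$ to be any test function, which gives $\nabla g=z$. Both $g$ and $\nabla g$ lie in $L^2(\rho)$, and $\rho$ is locally bounded above and below. Cutting off and mollifying, we find $g_n\in C_c^\infty$ with $g_n\to g$ and $\nabla g_n\to z$ in $L^2(\rho)$. As $D$ is closed, $DG=z(Y_T)\cdot DY_T$. Pairing with the $\zeta^i$ gives $Z=z(Y_T)\in\overline{\mathcal G}$.

Now take $Z$ to be the projection of $V^0_T$ onto $\mathcal D^\perp$. By \eqref{eq:dual}, $\|Z\|_2^2=\E[Z\cdot V^0_T]\le\gamma\|Z\|_2$. Therefore
\begin{equation}\label{eq:inf}
\inf_{u\in\cU}\|V^u_T\|_2=\|Z\|_2\le\gamma.
\end{equation}

\noindent\emph{Step 5: uniformity.} Suppose that the lemma fails. Then for each $n$ there are data $(\alpha^n,h^n,v^n,\gamma_n)$, satisfying its hypotheses, for which no $u$ with $\sup|u|\le n$ works. The $\gamma_n$ are bounded, since otherwise $u=0$ would work. Pass to a subsequence along which $v^n\to v$, $\gamma_n\to\gamma$, and $\alpha^n_\cdot(y)$, $\nabla\alpha^n_\cdot(y)$, $h^n_\cdot(y)$ converge weakly-$*$ in $L^\infty(0,T)$ for each rational $y$. The bounds in the lemma are convex constraints, and so is Taylor's inequality
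\[
|\alpha_t(y')-\alpha_t(y)-\nabla\alpha_t(y)(y'-y)|\le M|y'-y|^2/2 .
\]
Hence the limits extend to functions $\alpha,\nabla\alpha,h$ with the same bounds, and the convergence holds for every $y$.

Fix $u\in\cU$ and a Brownian path. The solutions $(Y^n,V^{n,u})$ of \eqref{eq:YV} are bounded and equicontinuous. Approximating a uniform limit point by step functions, we can pass to the limit in the integral equations. By uniqueness, $(Y^n,V^{n,u})\to(Y,V^u)$. The $V^{n,u}$ are bounded by a deterministic constant, so they also converge in $L^2$. Taking $u=0$ shows that the limiting data satisfy \eqref{eq:dual}. By \eqref{eq:inf}, some $u\in\cU$ has $\|V_T^u\|_2<\gamma+\epsilon$. This $u$ is bounded and works for all large $n$, a contradiction.
\end{proof}

\section{Gradient drift case}\label{sec:grad}

For gradient systems, Assumption \ref{ass:mf} can be checked without reference to the dynamics. Suppose that
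\[
b=-\nabla U,\qquad K=-\nabla_1\Psi,\qquad\Psi(x,y)=-x\cdot Ay+\Psi_0(x,y),
\]
with $A$ and $\Psi_0$ symmetric. Define the free energy and the self-consistency map by
\[
\cE(m)=\int m\log m+\int U\,dm+\frac12\iint\Psi\,dm\,dm,\qquad\Gamma(m)=\frac1{Z(m)}e^{-U-\int\Psi(\cdot,y)m(dy)}.
\]
The equilibria of \eqref{eq:mv} are the fixed points of $\Gamma$. At a fixed point $m_*$, the second variation of $\cE$ is
\[
\cH(f)=\int f^2dm_*+\iint\Psi(x,y)f(x)f(y)\,m_*(dx)m_*(dy),\qquad f\in L^2_0(m_*),
\]
where $L_0^2$ denotes the square integrable functions of mean zero.

\begin{theorem}[Free energy criterion]\label{thm:grad}
In this setting, let Assumption \ref{ass:reg} hold. The following are equivalent.
\begin{itemize}
\item[(i)] There are $C,q,\lambda,\eta_0>0$ such that \eqref{eq:main} holds for all $N\ge2$ and $\eta\le\eta_0$.
\item[(ii)] $\Gamma$ has exactly one fixed point $m_*$, and $\cH(f)>0$ for all nonzero $f\in L_0^2(m_*)$.
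\end{itemize}
In that case $\lambda_*=\min(\lambda_0,\Lambda)$, where $\Lambda:=\inf\cH(\cL g)/\int|\nabla g|^2dm_*$, the infimum being over nonconstant $g$ in the $L^2(m_*)$ domain of $\cL$.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:main} and \ref{thm:converse}, statement (i) is equivalent to Assumption \ref{ass:mf}.

We first consider linear stability at a fixed point $m_*$. Each $\Gamma(m)$ has a potential which is the sum of a $\kappa$-convex and an $L$-Lipschitz function. These measures therefore satisfy a log-Sobolev inequality with a common constant \cite{AS,BP}. In particular $\cL$ has a spectral gap and maps its domain onto $L^2_0(m_*)$. Consider $H^1(m_*)$ modulo constants, with norm $\|\nabla g\|_{L^2(m_*)}$. On this space $\cL$ is self-adjoint, and $B$ is bounded and symmetric. Integration by parts gives $Bg=\int\Psi(z,\cdot)\cL g(z)\,m_*(dz)$. Thus the quadratic form of $-(\cL+B)$ is $\cH(\cL g)$, and $\Lambda$ is the bottom of its spectrum.

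The operator with kernel $\Psi$ is Hilbert--Schmidt on $L^2(m_*)$. Hence strict positivity of $\cH$ implies $\cH(f)\ge c\int f^2dm_*$ for some $c>0$. Then $\Lambda>0$, and Assumption \ref{ass:mf}(b) holds with $\lambda_1\ge\Lambda$. Conversely, Assumption \ref{ass:mf}(b) gives \eqref{eq:S} on the dense subspace $\cC$. The spectral theorem then gives $\Lambda\ge\lambda_*>0$, so $\cH$ is strictly positive. The two inequalities also prove the formula for $\lambda_*$.

Assumption \ref{ass:mf}(a) clearly implies uniqueness of the fixed point. For the converse, we use the following standard facts; see \cite{AGS}. The functional $\cE$ is lower semicontinuous with $W_1$-compact sublevel sets, and its minimizers are fixed points of $\Gamma$. It is semiconvex along Wasserstein geodesics, and $\Phi_t$ is its gradient flow. Consequently $\cE\circ\Phi_1$ is bounded on bounded subsets of $\cP_2$, and
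\[
\frac d{dt}\cE(m_t)=-I(m_t\mid\Gamma(m_t)),
\]
where $I$ is the relative Fisher information.

Suppose that $m_*$ is the only fixed point, and hence the only minimizer. By Lemma \ref{lmm:mom}(a), the trajectories with $|m|_2\le\varrho$ stay in a bounded set $\mathcal K\subset\cP_2$, which is $W_1$-precompact. Let $m_n\in\mathcal K$ satisfy $I(m_n\mid\Gamma(m_n))\to0$. The log-Sobolev inequality gives $\mathrm{KL}(m_n\mid\Gamma(m_n))\to0$. By Pinsker's inequality, every limit point of $(m_n)$ is a fixed point. So $m_n\to m_*$ in $W_1$, and
\[
\cE(m_n)=\mathrm{KL}(m_n\mid\Gamma(m_n))-\log Z(m_n)-\frac12\iint\Psi\,dm_n\,dm_n\longrightarrow\cE(m_*).
\]
For each $s>0$, the dissipation is therefore bounded away from zero on $\mathcal K\cap\{\cE\ge\cE(m_*)+s\}$. Hence $\cE(\Phi_tm)\to\cE(m_*)$ uniformly over $|m|_2\le\varrho$. Compactness of the sublevel sets now gives Assumption \ref{ass:mf}(a).
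\end{proof}

\begin{remark}[Positive definite interactions]
Suppose that $\iint\Psi\,d\nu\,d\nu\ge0$ for signed measures $\nu$ of mass zero with finite first moment. Then $\cH$ is strictly positive. Two fixed points $m,m'$ satisfy
\[
\mathrm{KL}(m\mid m')+\mathrm{KL}(m'\mid m)=-\iint\Psi\,d(m-m')\,d(m-m')\le0,
\]
so they coincide. Thus (i) holds at every interaction strength and every temperature. Adding $U_1(x)+U_1(y)$ to $\Psi$ does not affect the condition. For example, repulsive Gaussian interactions in a multi-well confinement are covered.
\end{remark}

\begin{remark}[A Curie--Weiss model]
Let $d=1$, $c,J>0$ and $U_0(x)=x^2/2-c\log\cosh x$, which is a double well for $c>1$. Consider the confining force $-U_0'$ and the interaction $J(y-x)$ at inverse temperature $\beta$. This is a version of Dawson's model \cite{Dawson} with Lipschitz drift. The fixed points are those measures
\[
\nu_s\propto\exp\big(-\beta(U_0(x)+Jx^2/2-Jsx)\big)
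\]
whose mean is $s$. Since $U_0'$ is convex on $[0,\infty)$, the GHS inequality \cite{EMN} shows that the mean of $\nu_s$ is concave in $s\ge0$. It is odd in $s$, with slope $\beta J\Var(\nu_0)$ at the origin. Also $\cH(f)=\int f^2d\nu_0-\beta J(\int xf\,d\nu_0)^2$ at $\nu_0$. Hence (i) holds \emph{exactly} when $\beta J\Var(\nu_0)<1$.
\end{remark}

\section{Conclusion}

We have shown that the mean-field equation alone decides whether RBM with small step size is geometrically ergodic uniformly in the number of particles. The criterion is global attraction together with linear stability. For gradient systems it reduces to uniqueness and nondegeneracy of the critical point of the free energy.

The constants $C,q,\eta_0,N_0$ depend on the model and are not explicit, because both Assumption \ref{ass:mf}(a) and Lemma \ref{lmm:corr} are qualitative. Singular kernels are not covered. Neither are particles on a torus, where paths with the same endpoint can have different winding numbers and Step 2 in the proof of Lemma \ref{lmm:corr} fails.

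\appendix
\section{Missing proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lmm:mom}]
(a) For every $\xi$, the map $x\mapsto x+\eta(b(x^i)+\sum_j\xi^{ij}Ax^j)_i$ is $\sqrt{1-\kappa\eta}$-Lipschitz, because $\eta\le\kappa/(4L^2)$. The same holds for $y\mapsto y+\eta b(y)$. Let $X^0$ be the scheme with $K=0$, started at $0$ and driven by the same noise. Each particle of $X^0_k$ has a uniformly bounded second moment, and is a $\sqrt{2/\kappa}$-Lipschitz function of standard Gaussians. So $\|r(X_k^0)\|_q\le C_q$. Subtracting the two schemes gives
\[
r(\bar X_{k+1}-X^0_{k+1})\le(1-\kappa\eta/2)\,r(\bar X_k-X^0_k)+\eta L(1+r(X^0_k)),
\]
and the first bound follows. For the second, compare the McKean--Vlasov diffusion with the diffusion of drift $b$ started at $0$. Their $L^2$ distance $\Delta_t$ satisfies $\dot\Delta_t\le-\kappa\Delta_t+C$.

(b) Let $m_t=\Phi_t\mu_x$ and $a_t=b+\int K(\cdot,z)m_t(dz)$. Let $Y^i$ solve $dY^i=a_t(Y^i)dt+\sqrt2\,dW^i$ from $x^i$. These processes are independent, and the average of their laws is $m_t$. Use \eqref{eq:split} with $a_t$ in place of $a$. In $L^2$, the first term is at most $C\sqrt{\eta N}$, and the second is at most $3L\eta\sum_{l<k}\|\bar X_l-Y_{T_l}\|_2+C\sqrt{\eta N}$. The third is at most $C$, since by independence each of its components is $O(N^{-1/2})$. Thus
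\[
\E W_1(\mu_{\bar X_k},\mu_{Y_{T_k}})\le C(\sqrt\eta+N^{-1/2}).
\]
Finally, cover a large ball by finitely many small cells. The empirical mass of each cell has variance at most $1/N$, and the second moment bound controls the exterior of the ball. Hence $\E W_1(\mu_{Y_t},m_t)\to0$ uniformly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:one}]
Write $\Var_{s,t}g=P_{s,t}g^2-(P_{s,t}g)^2$. Differentiation of the flow, the Clark--Ocone formula and Bismut's formula give, respectively,
\begin{gather}
|\nabla P_{s,t}g|\le e^{2L(t-s)}P_{s,t}|\nabla g|,\qquad\Var_{s,t}g=2\int_s^tP_{s,s'}|\nabla P_{s',t}g|^2ds',\label{eq:var}\\
|\nabla P_{s,t}g|^2\le C(t-s)^{-1}\Var_{s,t}g\qquad(t-s\le1).\label{eq:bis}
\end{gather}
The smoothing bound follows from \eqref{eq:bis}. The main step is the Poincar\'e inequality
\begin{equation}\label{eq:poin}
\Var_{s,t}g\le C_1P_{s,t}|\nabla g|^2\qquad\text{for all }s<t.
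\end{equation}
Choose $\tau\ge1$ with $(1+2L)^2e^{-2\kappa(\tau-1)}\le\kappa/8$. For $t-s\le\tau$, inequality \eqref{eq:poin} follows from \eqref{eq:var}.

Let $t-s>\tau$, and put $G=P_{t-\tau,t}g$. Start $Y$ from $z$ at time $t-\tau$. Let $\Delta$ start from $z'-z$, solve $\dot\Delta=\alpha^0(Y+\Delta)-\alpha^0(Y)$ until time $t-1$, and then decrease linearly to zero at time $t$. The process $Y+\Delta$ solves the same equation as $Y$, from $z'$, with the noise shifted at the velocity
\[
\zeta=\big(\dot\Delta+\alpha(Y)-\alpha(Y+\Delta)\big)/\sqrt2.
\]
Since $|\Delta_{t-1}|\le e^{-\kappa(\tau-1)}|z-z'|$, we have $\int|\zeta|^2\le2L^2\tau+\kappa|z-z'|^2/16$. The difference $G(z')-G(z)$ is the covariance of $g(Y_t)$ with the Girsanov density. Hence
\begin{equation}\label{eq:chi}
|G(z')-G(z)|^2\le Ce^{\kappa|z-z'|^2/16}\,\Var_{t-\tau,t}g(z).
\end{equation}

Now start $Y$ from $y$ at time $s$. Let $\nu$ be the law of $Y_{t-\tau}$, and let $\dot\varphi=\alpha^0(\varphi)$ with $\varphi_s=y$. By It\^o's formula, the drift of $e^{\kappa|Y-\varphi|^2/4}$ is at most $C-e^{\kappa|Y-\varphi|^2/4}$. Thus $\int e^{\kappa|z-z_0|^2/4}\nu(dz)\le C$, where $z_0=\varphi_{t-\tau}$. For each pair of points, apply \eqref{eq:chi} with $z$ the point closer to $z_0$. Then $|z-z'|\le2|z'-z_0|$, and so
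\[
\Var_\nu(G)\le\iint_{|z-z_0|\le|z'-z_0|}|G(z')-G(z)|^2\,\nu(dz)\nu(dz')\le C\int\Var_{t-\tau,t}g\,d\nu.
\]
Since $\Var_{s,t}g(y)=\Var_\nu(G)+\int\Var_{t-\tau,t}g\,d\nu$, inequality \eqref{eq:poin} follows from the case $t-s=\tau$.

Finally, let $\phi(s')=\Var_{s,s'}(P_{s',t}g)(y)$. By \eqref{eq:var} and \eqref{eq:poin}, $\phi'\ge2\phi/C_1$. For $t\ge s+1$, inequality \eqref{eq:bis} gives
\[
|\nabla P_{s,t}g(y)|^2\le C\phi(s+1)\le Ce^{-2(t-s-1)/C_1}\phi(t).
\]
A last use of \eqref{eq:poin} proves \eqref{eq:one} with $\lambda_0=1/C_1$. The case $t<s+1$ follows from \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $m,m'\in\cP_2$. Along the given sequence, choose $x,y$ such that $N^{-1}\sum_i\delta_{(x^i,y^i)}$ converges in $W_2$ to an optimal coupling of $m$ and $m'$. If $g$ is $1$-Lipschitz, then $x\mapsto\mu_x(g)$ is $N^{-1/2}$-Lipschitz. Test \eqref{eq:main} against this function with $k=\lfloor t/\eta\rfloor$. Lemma \ref{lmm:mom}(b) and the $W_1$-continuity of $(t,m)\mapsto\Phi_tm$ give
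\begin{equation}\label{eq:mfc}
W_1(\Phi_tm,\Phi_tm')\le C(1+|m|_2+|m'|_2)^qe^{-\lambda t}W_2(m,m').
\end{equation}
Take $m'=\Phi_sm$ and use Lemma \ref{lmm:mom}(a). We see that $\Phi_tm$ is Cauchy in $W_1$. Its limit $m_*$ belongs to $\cP_2$ and is an equilibrium. Taking $m'=m_*$ in \eqref{eq:mfc} gives Assumption \ref{ass:mf}(a).

Let $\psi$ be a measurable vector field with $|\psi|\le1$. Start the McKean--Vlasov diffusion from $Y_0+s\psi(Y_0)$, where $Y_0\sim m_*$. Its derivative in $s$ at $s=0$ solves
\[
\dot V=\nabla a(Y)V+h_t(Y),\qquad h_t(y)=\E[\nabla_2K(y,Y_t)V_t],\qquad V_0=\psi(Y_0).
\]
By \eqref{eq:resp}, the functional $\sigma_t(g)=\E[\nabla g(Y_t)\cdot V_t]$ satisfies
\[
\sigma_t(g)=\sigma_0(P_tg)+\int_0^t\sigma_s(BP_{t-s}g)\,ds.
\]
By \eqref{eq:duh} and Gr\"onwall's inequality, $\sigma_t(g)=\sigma_0(S_tg)$. Apply \eqref{eq:mfc} to $m_*$ and the law of $Y_0+s\psi(Y_0)$, divide by $s$, and let $s\to0$. We obtain
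\[
\int\psi\cdot\nabla S_tg\,dm_*\le Ce^{-\lambda t}\|\nabla g\|_\infty .
\]
The supremum over $\psi$ gives Assumption \ref{ass:mf}(b) with rate $\lambda$.
\end{proof}

\end{document}
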